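# A Square-Root Law for Conference Key Agreement from Memoryless Qubit Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends one qubit per round to each of $N$ parties through independent depolarizing channels with error probability $p\le1/4$. It may emit arbitrary $N$-qubit states, but it does not entangle different rounds and takes no part in the later discussion. We prove that, under any local operations and classical communication, the conference key rate and the GHZ yield fall short of one by at least a constant times $\min\{Np,\sqrt p\}$. For stabilizer sources, which include CSS states, the optimal shortfall is $\Theta(\min\{Nh(p),\sqrt{h(p)}\})$, where $h$ is the binary entropy. Hashing on small GHZ blocks attains this order. The cut bound gives a shortfall of only $h(p)$. Heralded loss behaves differently: at erasure probability $p<1/2$, we construct CSS states whose key rate approaches $1-2p$ as $N$ grows.

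## I. Introduction

A perfect Greenberger–Horne–Zeilinger (GHZ) state gives any number of parties one common secret bit, using one qubit per party. Chen and Lo [1] studied how much of this survives noise. They improved the multi-party hashing of Maneva and Smolin [2], extended it to Calderbank–Shor–Steane (CSS) states, and turned it into prepare-and-measure protocols. They also asked for better yields, and better protocols were later found [3], [4].

With independent noise on each qubit, however, a large GHZ state is a poor resource, while other CSS states are much more robust [5]. This raises a broader question. How far can the yield be improved if we may choose both the protocol and the distributed state?

The best source-independent limit that we know is the cut bound $1-h(p)$, which comes from a single depolarizing link [6]. Recent partition bounds go beyond cuts and settle networks of independent GHZ states or pure bipartite states [7]–[9]. We know of no optimization of those bounds over noisy sources. Since the cut bound does not depend on $N$, it leaves room for a code, spread across the parties, that serves a large conference almost as well as a single link.

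We show that no such code exists when the source is memoryless, sends one qubit per party per round, and does not join the discussion. For many parties the optimal shortfall has order $\sqrt p$, up to a factor $\sqrt{\log(1/p)}$. For stabilizer sources we also determine the logarithm.

The idea is as follows. Suppose that $N$ is large and that $n$ rounds give key at rate $1-\gamma$. Then about $\gamma N$ parties must hold a classical description of nearly all the qubits. Each of them has only $\gamma n$ qubits to spare. Given the transcript and the key, the description therefore lies in a list of size roughly $2^{\gamma^2Nn}$. The eavesdropper, Eve, receives about $pNn$ bits of evidence about it. Unless $\gamma^2\gtrsim p$, she can tell the lists of different keys apart.

Section II gives the model, the main result and the protocol. Section III derives two properties of high-rate protocols. Sections IV and V prove the converse for stabilizer states and for arbitrary states. Section VI treats heralded loss and discusses the assumptions.

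## II. Distillation with GHZ blocks

### A. Model and main result

**Memoryless sources:** In $n$ rounds the source emits a publicly known state $\omega_1\otimes\cdots\otimes\omega_n$. Each $\omega_t$ is an arbitrary state of $N$ qubits, one per party. Every qubit passes through
$$\Lambda_p(\rho)=(1-p)\rho+\tfrac p3(X\rho X+Y\rho Y+Z\rho Z).$$
Eve holds a purification of the received state.

**Rates:** The parties apply any protocol of local operations and classical communication (LOCC), with quantum memory and a public transcript $F$. Each outputs $k$ bits. As $n\to\infty$, the outputs must approach, in trace distance, a common uniform key independent of Eve and $F$.

Let $K_N(p)$ be the supremum of $\lim k/n$ over sources and protocols. Define $K^{\rm stab}_N(p)$ in the same way, with every $\omega_t$ a pure stabilizer state. Distilled GHZ states give key, so upper bounds on these rates also bound the GHZ yield.

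**Claim 1:** There is an absolute constant $c>0$ such that, for all $N\ge2$ and $0<p\le1/4$:

(a) $1-K_N(p)\ge c\min\{Np,\sqrt p\}$.

(b) $1-K^{\rm stab}_N(p)\ge c\min\{Nh(p),\sqrt{h(p)}\}$.

(c) A source of CSS states achieves GHZ yield at least $1-11\min\{Nh(p),\sqrt{h(p)}\}$. The same key rate is achieved with single-qubit measurements and classical post-processing.

We write $H$ for entropy in bits, $\log$ for the binary logarithm, and $\sigma=(X,Y,Z)$.

### B. Hashing on overlapping blocks

*Proof of Claim 1(c):* Put $h=h(p)$. For an $\ell$-party GHZ state, hashing has yield $1-\max_{i>0}H(b_i)-H(b_0)$ [2]. Here $b_i$ is the syndrome of $Z_1Z_{i+1}$ and $b_0$ is that of $X^{\otimes\ell}$. Measuring $Z$ and post-processing gives at least the same key rate [1], [10].

Each $b_i$ with $i>0$ is a sum of two error bits of probability $2p/3$, and $b_0$ is a sum of $\ell$ such bits. The yield is therefore at least $1-2\ell h$. Taking $\ell=N$ settles the case $N<\lceil h^{-1/2}\rceil$.

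Otherwise put $\ell=\lceil h^{-1/2}\rceil$. Arrange the parties on a cycle, and cut it into $b=\lfloor N/\ell\rfloor$ arcs with lengths in $[\ell,2\ell)$. For each of the $N$ rotations of this partition, spend one round sending a GHZ state to every arc.

Each edge of the cycle is a boundary in $b$ rotations. The cycle is a union of three matchings, so $3b$ further rounds supply a Bell pair for every boundary of every rotation. Repeat this schedule and hash each type of block separately.

Two GHZ states with a common party merge into one by LOCC. Two keys merge when the common party announces their XOR. Joining the arcs of each rotation through its Bell pairs gives rate at least
$$1-4\ell h-3b/N\ \ge\ 1-11\sqrt h .$$
Q.E.D.

## III. Protocols with a high rate

Fix $N$, $p$ and a sequence of protocols with $k/n\to1-\gamma$. Put $g=\gamma+1/N$. We will prove that, for an absolute constant $c'>0$,
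$$\gamma g\ge c'p\quad\text{for all sources},\qquad \gamma g\ge c'h(p)\quad\text{for stabilizer sources}.\tag{1}$$
Since $\gamma g\le2\max\{\gamma^2,\gamma/N\}$, this gives Claim 1(a) and (b).

The two-way secret key capacity of $\Lambda_p$ is at most $1-h(p)$ [6]. Separating party 1 from the source and all other parties gives $\gamma\ge h(p)\ge p$. So we may assume that $g$ is below a sufficiently small absolute constant.

In Sections III–V, $n$ is large and $o(\cdot)$ refers to $n\to\infty$. We set
$$\delta=1/n,\qquad D=2^{n-k}/\delta=2^{\gamma n+o(n)},\qquad \zeta=\delta D^{-N}.$$

### A. A normal form

Let $\Psi$ be the pure state of the parties and Eve before the protocol. Let $\eta_F$ be Eve's unnormalized state given transcript $F$.

The next claim compares the protocol with runs in which some inputs are maximally mixed. Comparison with independent inputs also underlies the converses in [7], [8], [11].

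**Claim 2:** There are weights $c_F\ge0$ and positive operators $m_i^{F\kappa}$ on party $i$'s input, indexed by transcripts $F$ and keys $\kappa$, with the following properties. Write $m_U^{F\kappa}=\bigotimes_{i\in U}m_i^{F\kappa}$, and omit $U$ when $U=[N]$.

1. $\operatorname{tr}m_i^{F\kappa}\le1$ and $\sum_\kappa m_i^{F\kappa}\le I$.
2. $\sum_Fc_F=D^N$, and for every proper subset $S\subset[N]$,
$$\sum_{F,\kappa}c_F\,m_{S^c}^{F\kappa}\le D^{|S|}I.\tag{2}$$
3. The operators $\eta_{F\kappa}=c_F\operatorname{tr}_{[N]}(m^{F\kappa}|\Psi\rangle\langle\Psi|)$ satisfy $\sum_{F,\kappa}\|\eta_{F\kappa}-2^{-k}\eta_F\|_1=o(1)$.

*Proof:* Keep all local ancillas. Transcript $F$ then applies a product operator $V^F=\bigotimes_iV_i^F$, with $\sum_FV^{F\dagger}V^F=I$. Afterwards party $i$ measures projectors $Q_i^{F\kappa}$. We omit zero branches and suppress $F$ where possible.

Put $\lambda_i=\operatorname{tr}(V_i^\dagger V_i)/(\delta2^k)$. Let $R_i$ project onto the eigenvalues of $V_iV_i^\dagger$ above $\lambda_i$. Its rank is at most $\delta2^k$.

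We first show that $\|R_i\Omega\|=o(1)$, where $\Omega=\sum_F|F\rangle\otimes V^F\Psi$. Take another party $i'$. Let $\Delta$ project onto the event that $i$ and $i'$ output the same key, and that this output of $i'$ has probability at most $2^{1-k}$ given $F$. Correctness and uniformity give $\|(I-\Delta)\Omega\|=o(1)$. Also,
$$\|\Delta R_i\Omega\|^2\le\sum_F\Pr(F)\,2^{1-k}\sum_\kappa\operatorname{tr}(R_iQ_i^\kappa)\le2\delta .$$
Hence $\|R_i\Omega\|^2=\langle\Omega|R_i|\Omega\rangle\le\sqrt{2\delta}+o(1)$.

Now define
$$c_F=\prod_i\lambda_i,\qquad m_i^{F\kappa}=\lambda_i^{-1}V_i^\dagger(I-R_i)Q_i^\kappa(I-R_i)V_i .$$
The sum of $m_i^{F\kappa}$ over $\kappa$ is at most $I$. It is also at most $\lambda_i^{-1}V_i^\dagger V_i$, whose trace is $\delta2^k$. Thus at most a fraction $\delta$ of these operators have trace above one, and we replace those by zero. This proves property 1.

Inserting the projectors $I-R_i$ changes $\Omega$ by $o(1)$, and at most a fraction $N\delta$ of the keys is removed. Property 3 follows from security.

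For property 2, take the normalized trace of $\sum_FV^{F\dagger}V^F=I$ over all parties, or over $S$. Each traced party contributes a factor $\lambda_i/D$. On the remaining parties use $\sum_\kappa m_{S^c}^{F\kappa}\le\bigotimes_{i\notin S}\lambda_i^{-1}V_i^\dagger V_i$. Q.E.D.

For a family of vectors $\Phi_{F\kappa}$, define the seminorm
$$\|\Phi\|_*^2=\sum_{F,\kappa}c_F\langle\Phi_{F\kappa}|m^{F\kappa}|\Phi_{F\kappa}\rangle .$$
For a fixed vector, (2) with $S=\emptyset$ gives $\|\Phi\|_*\le\|\Phi\|$. We need two further consequences of Claim 2.

First, let $G_{F\kappa}$ be projectors on parties $1,\dots,N-1$, and let $\Phi$ be a fixed vector of norm at most one. Since $\sum_\kappa m_N^{F\kappa}\le I$,
$$\operatorname{tr}\big(G_{F\kappa}m_{[N-1]}^{F\kappa}\big)\le\zeta\ \text{ for all }F,\kappa\quad\Longrightarrow\quad\|G\Phi\|_*^2\le\zeta D^N=\delta.\tag{3}$$

Second, for projectors $\Theta_{F\kappa}$ on Eve's system,
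$$\|\Theta\Psi\|_*^2=2^{-k}\sum_{F,\kappa}\operatorname{tr}(\Theta_{F\kappa}\eta_F)+o(1).\tag{4}$$

### B. Redundancy of the source

A *site* $j=(i,t)$ is the qubit of party $i$ in round $t$. We write $H(j|U)$ for its entropy conditioned on the round-$t$ qubits of the parties in $U$.

**Claim 3:** Let $1\le s\le N-2$. Choose uniformly a set $U\subset[N-1]$ of size $s$, a party $i\in[N-1]\setminus U$ and a round $t$. Then $\mathbb E\,H((i,t)|U)\le gN/s$, for the received qubits and also for the emitted qubits.

*Proof:* For any nonempty set $U$, the received state $\rho_U$ is a product over rounds. By Chebyshev's inequality there is a typical projector $\Pi$ with $\|\Psi-\Pi\Psi\|=o(1)$ and $\|\Pi\rho_U\Pi\|\le2^{-H(\rho_U)+o(n)}$. Thus
$$1-o(1)\le\|\Pi\Psi\|_*^2\le\sum_{F,\kappa}c_F\operatorname{tr}(m_U^{F\kappa}\Pi\rho_U\Pi)\le2^kD^N2^{-H(\rho_U)+o(n)}.$$
It follows that $H(\rho_U)\le gNn-\gamma n+o(n)\le gNn$. The emitted state obeys the same bound, because unital channels do not decrease entropy.

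By strong subadditivity, the average conditional entropy $e_s$ in the claim is nonincreasing in $s$. The chain rule gives $se_s\le e_0+\dots+e_{s-1}\le gN$. Q.E.D.

## IV. CSS and stabilizer states

We now prove Claim 1(b). Let $\psi$ be the emitted stabilizer state.

**Step 1: A small group knows many qubits.** Take $s=\lceil2gN\rceil\le3gN$. By Claim 3 there are disjoint sets $U_1,U_2\subset[N-1]$ of size $s$ such that $H(j|U_1)+H(j|U_2)$ has average at most one over the sites of $T$. Here
$$S=U_1\cup U_2,\qquad T=[N-1]\setminus S,\qquad |S|\le6gN,\qquad |T|\ge N/2 .$$

Call a site $j$ of $T$ *marked* if some stabilizer element acts nontrivially on $j$ and otherwise acts only on $S$. The sum $H(j|U_1)+H(j|U_2)$ is always nonnegative, by weak monotonicity. At an unmarked site it equals two, since the entropy of a set of qubits is its size minus the number of independent stabilizers supported on it. So there are $M\ge Nn/4$ marked sites.

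After local changes of basis, each marked site has a stabilizer $Z_j\otimes O_j$ with $O_j$ acting on $S$. The $O_j$ commute, because the stabilizers do. For $z\in\{\pm1\}^M$, let $P_z$ and $\Pi_z$ be the joint eigenprojectors of the $O_j$ and of the $Z_j$. Then $P_z\psi=\Pi_z\psi$.

**Step 2: Eve's system.** At a marked site, $\Lambda_p$ is a phase flip of probability $q=p/(3-2p)$, followed by an independent error $I,X,Y$ with probabilities $1-2p/3,\,p/3,\,p/3$.

Let Eve keep the environment of these phase flips and a classical record $e$ of all other Pauli errors. She can obtain both from her purification. Absorb $e$ into $F$, multiply $c_F$ by $\Pr(e)$, and conjugate each $m_i^{F\kappa}$ by its local error. Claim 2 remains valid, now with
$$\Psi=\sum_zP_z\psi\otimes|r_z\rangle,\qquad |r_z\rangle=\bigotimes_j\big(\sqrt{1-q}\,|0\rangle+z_j\sqrt q\,|1\rangle\big).$$
Let $\tilde r_z$ be the projection of $r_z$ onto Hamming weights at least $qM/2$. Replacing $r_z$ by $\tilde r_z$ changes $\Psi$ by $o(1)$.

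**Step 3: Each key confines Eve's state.** For each $F,\kappa$, define
$$W_{F\kappa}=\{z:\operatorname{tr}(m_T^{F\kappa}\Pi_z)>\zeta\},\qquad \nu_{F\kappa}(z)=\operatorname{tr}(m_S^{F\kappa}P_z),$$
$$L_{F\kappa}=\sum_{z\in W_{F\kappa}}P_z\otimes|\tilde r_z\rangle,\qquad \Xi_{F\kappa}=\sum_{z\in W_{F\kappa}}\nu_{F\kappa}(z)|\tilde r_z\rangle\langle\tilde r_z| .$$
Each $\nu_{F\kappa}$ has total mass at most one. Applying (3) to $G=\sum_{z\notin W}P_z\otimes\Pi_z$ gives $\|\Psi-L\psi\|_*=o(1)$.

Let $\Gamma_{F\kappa}$ project onto the eigenvalues of $\Xi_{F\kappa}$ above $\delta D^{-|S|}$. We have $LL^\dagger=\sum_{z\in W}P_z\otimes|\tilde r_z\rangle\langle\tilde r_z|$ and $m_S^{1/2}P_zm_S^{1/2}\le\nu(z)I$. Therefore
$$\big\|(m_S^{1/2}\otimes(I-\Gamma))L\big\|^2\le\|(I-\Gamma)\Xi(I-\Gamma)\|\le\delta D^{-|S|}.$$
By (2), $\|(I-\Gamma)L\psi\|_*^2\le\delta$. Hence $\|(I-\Gamma)\Psi\|_*=o(1)$.

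By (4), we can fix an $F$ such that, for at least $3/4$ of the keys, the state $\eta_F/\operatorname{tr}\eta_F$ passes the test $\Gamma_{F\kappa}$ with probability at least $0.9$.

For two such keys, $1.8\le\|\Gamma+\Gamma'\|\le1+\|\Gamma\Gamma'\|$. Thus $\operatorname{tr}\Gamma\Gamma'\ge0.64$, and $\operatorname{tr}\Xi\Xi'\ge0.64\,\delta^2D^{-2|S|}$. Some $z\in W_{F\kappa}$ and $z'\in W_{F\kappa'}$ must then satisfy
$$|\langle\tilde r_z|\tilde r_{z'}\rangle|\ge0.8\,\delta D^{-|S|}.\tag{5}$$

**Step 4: Different keys have uncorrelated lists.** On two copies of party $i$'s input, let $J_i=\sum_jZ_j\otimes Z_j$, summed over its $M_i$ marked sites. Put $x=5\sqrt\gamma$.

By property 1 of Claim 2, the average over $\kappa,\kappa'$ of $\operatorname{tr}[(m_i^{F\kappa}\otimes m_i^{F\kappa'})e^{\pm xJ_i}]$ is at most $4^{n-k}e^{x^2M_i/2}$. By Markov's inequality, outside a fraction $2N\delta^2$ of the pairs, this trace is at most $D^2e^{x^2M_i/2}$ for every $i\in T$ and both signs.

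Choose such a pair for which (5) also holds. Multiplying over $i\in T$ and keeping only the term $\Pi_z\otimes\Pi_{z'}$ gives
$$\zeta^2e^{x|z\cdot z'|}\le D^{2N}e^{x^2M/2}.$$
Since $\ln(D^{2N}/\zeta^2)\le3\gamma Nn\le12\gamma M$, we obtain $|z\cdot z'|\le xM$.

**Step 5: The overlap is small.** The weight-$d$ contribution to $\langle r_z|r_{z'}\rangle$ is the coefficient of $u^d$ in $\prod_j(1-q+quz_jz'_j)$. On the circle $|u|=1/x$,
$$|1-q+quz_jz_j'|^2\le\exp\big(2q(1-q)z_jz_j'\operatorname{Re}u+q^2/x^2\big).$$
As $|z\cdot z'|\le xM$ and $q\le\gamma\le x^2$, the product has modulus at most $e^{2qM}$. Cauchy's estimate, summed over $d\ge qM/2$ with $x\le1/2$, gives
$$|\langle\tilde r_z|\tilde r_{z'}\rangle|\le2e^{2qM}x^{qM/2}.$$

Comparing with (5), and using that $\gamma$ is small,
$$\gamma|S|n\ln2+o(n)\ge qM\big(\tfrac12\ln\tfrac1x-2\big)\ge\tfrac18qM\ln\tfrac1\gamma .$$
Now $|S|\le6gN$, $M\ge Nn/4$ and $q\ge p/3$. So $\gamma g$ is at least a constant times $p\ln(1/\gamma)$.

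If $\gamma\le p^{1/3}$, this is at least a constant times $h(p)$. Otherwise $\gamma g\ge\gamma^2>p^{2/3}$, which is again at least a constant times $h(p)$. This proves the second part of (1). Q.E.D.

## V. Conference key agreement with arbitrary states

A general state has no commuting stabilizers, and the preferred basis of a qubit may itself be random. We therefore replace the signs $z_j$ by directions on the Bloch sphere.

### A. A classical description of the qubits

The next claim is in the spirit of quantum Darwinism [12]. Its use of one pretty good measurement to answer many questions at once follows an idea in [13].

**Claim 4:** Fix $0<\epsilon<1$ and let $g$ be small enough in terms of $\epsilon$. There is a set $S\subset[N-1]$ with $|S|\le C_\epsilon gN$, where $C_\epsilon$ depends only on $\epsilon$, with the following property. Put $T=[N-1]\setminus S$ and $M=|T|n$, so that $M\ge Nn/2$. In each round, one joint measurement on the received qubits of $S$ outputs unit vectors $w_j\in\mathbb R^3$ for that round's sites in $T$, and
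$$\sum_j\mathbb E[w_j\cdot\sigma_j]\ge(1-\epsilon)M .$$

*Proof:* Put $r=\lceil18/\epsilon\rceil$ and $s=\lceil4gN/\epsilon\rceil$. By Claim 3 there are disjoint sets $U_1,\dots,U_r$ of size $s$, with union $S$, such that $H(j|U_a)$ has average at most $\epsilon/4$ over $a$ and the sites of $T$.

Work in one round. The state $\rho_a$ of $U_a$ is invertible, since $p>0$. For Hermitian $O$ on $U_a$, let $\|O\|_a^2=\operatorname{tr}(\rho_a^{1/2}O\rho_a^{1/2}O)$. For $a\ne b$ we have
$$\langle O\otimes O'\rangle\le\|O\|_a\|O'\|_b.\tag{6}$$
To see this, let $\mathcal L(O)=\rho_b^{-1/2}\operatorname{tr}_a[(O\otimes I)\rho_{ab}]\rho_b^{-1/2}$. The left side of (6) is the inner product of $\mathcal L(O)$ and $O'$ associated with $\|\cdot\|_b$. The adjoint $\mathcal L^*$ is the same map with $a,b$ exchanged. Both maps are positive and unital, so $\mathcal L^*\mathcal L$ has spectral radius at most one. Thus $\mathcal L$ is a contraction, which proves (6).

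Define
$$O_{ja}^\alpha=\rho_a^{-1/2}\operatorname{tr}_j(\sigma_j^\alpha\rho_{ja})\rho_a^{-1/2},\qquad Q_{ja}=\sum_{\alpha=1}^3\|O_{ja}^\alpha\|_a^2=\sum_{\alpha=1}^3\langle\sigma_j^\alpha\otimes O_{ja}^\alpha\rangle .$$
The sandwiched Rényi divergence of order two is at least the relative entropy [14]. A Pauli expansion therefore gives
$$\tfrac12(1+Q_{ja})=\operatorname{tr}\big[(\rho_a^{-1/4}\rho_{ja}\rho_a^{-1/4})^2\big]\ge2^{-H(j|U_a)}\ge1-H(j|U_a)\ln2 .$$
So $Q_{ja}$ has overall average at least $1-\epsilon/2$.

For $v\in(\{\pm1\}^3)^T$, put $G_v=\bigotimes_j(I+v_j\cdot\sigma_j/\sqrt3)/8$. Measure $U_a$ with the POVM
$$\rho_a^{-1/2}\operatorname{tr}_T(G_v\rho_{Ta})\rho_a^{-1/2},$$
and set $x_{ja}=\sqrt3\,v_j$. The first-moment operator of $x_{ja}^\alpha$ is $O_{ja}^\alpha$, and $|x_{ja}|^2=9$.

Let $\bar x_j$ and $\bar Q_j$ denote averages over $a$. Then $\mathbb E[\bar x_j\cdot\sigma_j]=\bar Q_j$, and (6) gives $\mathbb E|\bar x_j|^2\le\bar Q_j+9/r$. If $\beta_j$ is the Bloch vector of site $j$ given all outcomes, then
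$$\mathbb E|\beta_j|\ge\mathbb E|\beta_j|^2\ge2\,\mathbb E[\bar x_j\cdot\beta_j]-\mathbb E|\bar x_j|^2\ge\bar Q_j-\epsilon/2 .$$
Take $w_j$ along $\beta_j$. Q.E.D.

### B. A weak measurement by Eve

The channel $\Lambda_p$ has Kraus operators
$$A_y=\big(\sqrt{1-p}\,I+\sqrt{p/3}\;y\cdot\sigma\big)/\sqrt8,\qquad y\in\{\pm1\}^3 .$$
They satisfy $A_y^2=(I+\theta\,y\cdot\sigma)/8$, where $\theta=2\sqrt{p(1-p)/3}\ge\sqrt p$.

Eve reads the Kraus label at each site of $T$ and obtains $y\in\{\pm1\}^{3M}$. Let $\mu$ be the uniform distribution on these strings.

**Claim 5:** In natural units, $\mathrm{KL}(P_{Fy}\,\|\,P_F\times\mu)\le2pM$.

*Proof:* Gross's logarithmic Sobolev inequality [15] states that, for a real function $f$ on the cube with Fourier coefficients $\hat f(A)$,
$$\mathbb E_\mu\Big[f^2\ln\frac{f^2}{\mathbb E_\mu f^2}\Big]\le2\sum_A|A|\,\hat f(A)^2 .$$
It extends to vector-valued functions, because taking norms does not increase differences along edges of the cube.

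Let $\Psi_0$ be the purified state before the channels of $T$ act, and put $f_F(y)=8^{M/2}V^F(\bigotimes_jA_{y_j})\Psi_0$. Then $P(F,y)=\mu(y)\|f_F(y)\|^2$.

The Fourier coefficients of $f_F$ are $\sqrt{\Pr(e)}\,V^F\sigma_e\Psi_0$, one for each Pauli error $e$ on $T$. The degree of this coefficient is the weight $|e|$. Summing the inequality over $F$ gives the bound $2\,\mathbb E|e|=2pM$. Q.E.D.

### C. Proof of Claim 1(a)

Apply Claim 4 with $\epsilon=10^{-5}$. Embed the system of $S$ isometrically so that its measurement has orthogonal projectors $P_w$, where $w=(w_j)_j$. Transport $m_S^{F\kappa}$ by the same isometry. Its trace, the bound $\|\cdot\|_*\le\|\cdot\|$, and (3) and (4) are unaffected.

**Step 1: Typical directions.** Let $\Pi_w$ project onto the span of the spin states $\bigotimes_j|\pm w_j\rangle$ of $T$ with at most $\epsilon M$ minus signs. Say that $w$ *fits* $y$ if $w\cdot y\ge(1-2\epsilon)\theta M$.

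By Claim 4, the expected number of minus signs is at most $\epsilon M/2$. Also,
$$\mathbb E[w\cdot y]=\frac{\theta}{1-4p/3}\sum_j\mathbb E[w_j\cdot\sigma_j]\ge(1-\epsilon)\theta M .$$
The rounds are independent. By Chebyshev's inequality, the vector
$$\Psi'=\sum_w\big(P_w\otimes\Pi_w\otimes\mathbf 1[w\text{ fits }y]\big)\Psi$$
is within $o(1)$ of $\Psi$.

**Step 2: Most keys explain Eve's record.** As in Section IV, define
$$W_{F\kappa}=\{w:\operatorname{tr}(m_T^{F\kappa}\Pi_w)>\zeta\},\qquad \nu_{F\kappa}(w)=\operatorname{tr}(m_S^{F\kappa}P_w),$$
and put $\Phi_{F\kappa}=\sum_{w\in W_{F\kappa}}P_w\Psi'$. Applying (3) to $G=\sum_{w\notin W}P_w\otimes\Pi_w$ gives $\|\Psi-\Phi\|_*=o(1)$.

Call $(F,\kappa,y)$ *good* if
$$\nu_{F\kappa}\{w\in W_{F\kappa}:w\text{ fits }y\}>\delta D^{-|S|}.$$
The $y$-component of $\Phi_{F\kappa}$ is $P\Psi'_y$, where $P$ is the sum of the $P_w$ over the set in braces. For a triple that is not good, $Pm_SP\le\delta D^{-|S|}I$. By (2), all such triples together contribute at most $\delta$ to $\|\Phi\|_*^2$. They therefore contribute $o(1)$ to $\|\Psi\|_*^2$.

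Now (4) shows that, with probability $1-o(1)$ over $(F,y)$, at least $3/4$ of all keys are good.

**Step 3: The explanations point in different directions.** Fix $F$ and any family $u=(u_j)$ of unit vectors. We show that, outside a fraction $N\delta$ of the keys,
$$u\cdot w\le M/16\quad\text{for all }w\in W_{F\kappa}.\tag{7}$$

Put $J=\sum_ju_j\cdot\sigma_j$ and $\lambda=1/32$. Apply property 1 of Claim 2 and Markov's inequality to each party of $T$. Outside a fraction $N\delta$ of the keys, this gives
$$\operatorname{tr}(m_T^{F\kappa}e^{\lambda J})\le D^Ne^{\lambda^2M/2}.$$

Hoeffding's lemma gives $\langle\pm w_j|e^{-\lambda u_j\cdot\sigma}|\pm w_j\rangle\le e^{\lambda^2/2\mp\lambda u_j\cdot w_j}$. Since $\Pi_w$ has rank at most $2^{h(\epsilon)M}$,
$$\operatorname{tr}(\Pi_we^{-\lambda J})\le2^{h(\epsilon)M}e^{\lambda^2M/2-\lambda u\cdot w+2\lambda\epsilon M}.$$

We also have $\Pi_w\le\operatorname{tr}(\Pi_we^{-\lambda J})\,e^{\lambda J}$. For $w\in W_{F\kappa}$, the product of the last two displayed bounds must therefore exceed $\zeta$. Using $\ln(D^N/\zeta)\le3\gamma M$, we get
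$$u\cdot w/M\le\lambda+2\epsilon+(h(\epsilon)+3\gamma)/\lambda .$$
This is below $1/16$ when $\gamma\le10^{-4}$, which proves (7).

**Step 4: Counting.** Call a tuple $(w^1,\dots,w^{16})$ *spread* if all its pairwise inner products are at most $M/16$. Put
$$\nu_F=2^{-k}\sum_\kappa\nu_{F\kappa},\qquad \beta=\tfrac12\delta D^{-|S|}.$$
Let $\mathcal Y_F$ be the set of $y$ for which the spread tuples whose members all fit $y$ have $\nu_F^{\otimes16}$-mass at least $\beta^{16}$.

If $3/4$ of the keys are good for $(F,y)$, then $y\in\mathcal Y_F$. Indeed, choose the members one at a time. At each stage, at least half of the keys are good and satisfy (7) for every earlier member. Those keys supply mass at least $\beta$. Hence $\Pr(y\in\mathcal Y_F)=1-o(1)$.

On the other hand, the sum $a$ of a spread tuple has $|a|^2\le32M$. If every member fits $y$, then $a\cdot y\ge16(1-2\epsilon)\theta M$. By Hoeffding's inequality, this event has $\mu$-probability at most
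$$e^{-4(1-2\epsilon)^2\theta^2M}\le e^{-3pM}.$$
As $\nu_F$ has mass at most one, Markov's inequality gives $\mu(\mathcal Y_F)\le\beta^{-16}e^{-3pM}$.

Apply data processing to the event $y\in\mathcal Y_F$ in Claim 5:
$$(1-o(1))\big(3pM-16\ln(1/\beta)\big)\le2pM+\ln2 .$$
Thus $pM\le16\gamma|S|n\ln2+o(n)$. Since $M\ge Nn/2$ and $|S|\le C_\epsilon gN$, the first part of (1) follows. Q.E.D.

## VI. Conference key agreement in a lossy channel

Now replace $\Lambda_p$ by the erasure channel. With probability $p$ the qubit goes to Eve and the receiver is notified. The two-way capacity of one link is $1-p$ [6].

An $N$-party GHZ state survives only with probability $(1-p)^N$. One known remedy protects the shares by encoding them in several photons [16]. We show that one qubit per party is enough.

**Claim 6:** Let $p<1/2$ and $\epsilon>0$. For all large $N$, a memoryless source of CSS states achieves key rate at least $1-2p-3\epsilon$ over erasure channels. The parties need only $Z$ measurements and classical post-processing.

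*Proof:* Put $R=1-2p-2\epsilon$, and assume $R>\epsilon$. Let
$$r=\lceil(p+\epsilon)N\rceil,\qquad a=\lfloor(\log N)^{1/3}\rfloor,\qquad k=\lfloor(R-\epsilon)n\rfloor .$$
In round $t$ the source emits the uniform superposition over the row space of a fresh random binary $r\times N$ matrix. The matrices can be fixed at the end by averaging.

The parties announce the erased set $E_t$ and measure $Z$. Their outcomes are the unerased bits of a uniform codeword. Eve's conditional state can be prepared from its bits on $E_t$, so we give her those bits.

Suppose that $|E_t|\le(p+\epsilon/2)N$. Row operations depending only on the erased columns make the first $a$ rows vanish on $E_t$. The unerased columns remain independent and uniform. Let $C_t^0$ be the span of those $a$ rows, and let $C_t$ be the whole code with its erased coordinates set to zero. If $E_t$ is larger, discard the round and set $C^0_t=C_t=0$.

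*The protocol.* Publicly choose independent uniform linear maps $L_t:\mathbb F_2^k\to C_t^0$. Define $M_i:\mathbb F_2^k\to\mathbb F_2^n$ by $(M_i\kappa)_t=(L_t\kappa)_i$. Party $i$ holds $z_i\in\mathbb F_2^n$, with zeros at erased or discarded positions, and announces $z_i$ modulo the image of $M_i$.

All parties compute the same element $z^0\in\bigoplus_tC_t$ consistent with the announcements. Party $i$ solves $z_i-z_i^0=M_i\kappa_i$ and outputs $\kappa_i$. Thus
$$\big((M_i\kappa_i)_t\big)_{i\in[N]}\in C_t\quad\text{for all }t.\tag{8}$$

Suppose that (8) has only constant solutions $\kappa_1=\dots=\kappa_N$. Then each $M_i$ is injective and the keys agree. Adding $(L_t\kappa)_t$ to the codewords preserves their distribution, the announcements and Eve's bits, while shifting the key by $\kappa$. So the key is uniform and secret.

*Excluding other solutions.* View a nonconstant tuple $(\kappa_i)$ as an $N\times k$ matrix. Let $W$ be the span of its columns and the all-ones vector, with dimension $\rho+1\ge2$. Adding the same vector to every $\kappa_i$ does not affect (8). Up to this operation, at most $2^{\rho k}$ tuples have a given $W$.

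Write $C^0_t*W$ for the span of coordinatewise products. Over the choice of the $L_t$, a given tuple satisfies (8) with probability $2^{-\sum_td_t(W)}$, where
$$d_t(W)=\dim\big((C_t^0*W+C_t)/C_t\big).$$
For fixed $N$ there are finitely many $W$. By the law of large numbers and a union bound, it suffices to prove $\mathbb E\,d_t(W)\ge(R-o(1))\rho$. Here and below, $o(1)$ refers to $N\to\infty$, uniformly in $W$. A round is discarded with probability $o(1)$.

There is a set $J$ of at least $N/2^\rho$ coordinates on which every vector of $W$ is constant. The vectors of $W$ vanishing on $J$ form a space of dimension $\rho$. Choose a systematic basis $w^i$ of this space, indexed by $\rho$ pivot coordinates.

For each pivot $i$ at which $C_t^0$ is nonzero, choose $c^i\in C_t^0$ with $c^i_i=1$. The products $c^i*w^i$ are independent. Let $\mathcal Z$ be their span and $\bar{\mathcal Z}$ its image modulo $C_t^0$. In a retained round, a pivot is lost only if it is erased or its $a$ random entries all vanish.

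- If $\rho\ge a^2$, Chebyshev's inequality gives $\dim\bar{\mathcal Z}\ge\dim\mathcal Z-a\ge(1-p-\epsilon)\rho$ with probability $1-o(1)$.
- If $\rho<a^2$, then $|J|\ge\sqrt N$. A nonzero vector of $C_t^0$ vanishes on $J$ with probability at most $2^a((1+p)/2)^{|J|}=o(1)$. Outside this event, $\mathcal Z\cap C_t^0=0$. Thus $\mathbb E\dim\bar{\mathcal Z}\ge(1-p-o(1))\rho$.

Finally, take a subspace of $\bar{\mathcal Z}$ of dimension $\min\{\dim\bar{\mathcal Z},\lfloor RN\rfloor\}$. On the unerased coordinates, the remaining $r-a$ rows are uniform and independent of this choice. Since $N-|E_t|-r-RN\ge\epsilon N/2-1$, they are linearly independent modulo $C_t^0$ and this subspace with probability $1-o(1)$.

In that event $d_t(W)\ge\min\{\dim\bar{\mathcal Z},\lfloor RN\rfloor\}$. Both cases give the required expectation. Q.E.D.

**Remark 1:** The converse never uses noise on party $N$. It therefore also covers a preparer who keeps one noiseless qubit per round. It does not cover a trusted preparer with a separate private record for every receiver, who could simply run pairwise key distribution.

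**Remark 2:** Independence between rounds is essential. A source that entangles five consecutive rounds achieves shortfall $O(h(p))$ under depolarizing noise, for every $N$.

To see this, let $|G\rangle$ be the pentagon graph state, whose nontrivial stabilizers have weight at least three. Send $\sum_{v\in\mathbb F_2^5}(Z^v|G\rangle)^{\otimes\ell}$ to a block of $\ell\ge3$ parties. Up to local Clifford gates this is five GHZ states, and distinct errors of weight at most one shift $v$ differently.

The amplitude syndromes therefore identify all errors, unless some party has two errors or two of the first three parties have an error. That exception has probability $O(\ell p^2)$. Conditional phase hashing [1] then has shortfall $O(h(p)+h(\ell p^2))$. Use blocks of size about $\min\{N,1/p\}$ in Section II-B. The case $N=2$ is covered by Claim 1(c).

**Experimental Implementations.** The key protocol of Claim 1(c) needs only single-qubit measurements and GHZ states of fewer than $2\lceil h(p)^{-1/2}\rceil$ qubits, however large the conference is. In our depolarizing model, larger stabilizer states and quantum memory at the receivers can reduce its shortfall by at most a constant factor.

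The constant $c$ obtained from our proof is very small, so Claim 1 is a scaling law rather than a useful numerical bound. We leave open whether non-stabilizer sources can remove the factor $\sqrt{\log(1/p)}$, and whether $1-2p$ is optimal for weak loss and many parties.
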